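# Joint Stochastic Hard Thresholding Can Be Exponentially Slower Than Column-by-Column Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple measurement vector (MMV) problem, $L$ signals share a support of size $k$, and recovering them jointly is expected to be faster than recovering them separately. We prove that for unbatched stochastic hard thresholding the opposite can hold, by an exponential factor. Let the sensing matrix be an $m\times n$ random sign matrix with $n\ge k^4$ and $m\ge Ck^4\log n$, and let ties be broken at random. For Gaussian signals with $C\log k\le L\le ck$ and any constant step size $\gamma\le(2-\varepsilon)/k$, the joint algorithm with high probability selects no correct row during $(ck/L)^{L/2}$ iterations. For $\gamma\ge2/k$ it never converges to the signal. On the same matrix, the column-by-column algorithm with $k^{-2}\le\gamma\le c/(k\log n)$ converges in polynomial time with high probability. Ranking rows by one fixed random projection gives a joint algorithm with a similar guarantee. We also prove an exponential lower bound for fresh Gaussian mini-batches of size between $C\log n$ and $c\sqrt k$, for signals with large stable rank and no dominant row.

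## 1. Introduction

Many imaging and sensing systems record several signals that are active at the same few locations. Let these signals be the columns of $X^*\in\mathbb R^{n\times L}$, and let $Y=AX^*$, where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$. The MMV problem [3] is

$$\min_X\ \frac1m\sum_{i=1}^m\frac12\|Y_i-a_i^TX\|^2\quad\text{s.t.}\quad X\text{ has at most }k\text{ nonzero rows}.\tag{1.1}$$

The case $L=1$ is the single measurement vector (SMV) problem. A recurring finding is that diverse columns make (1.1) easier. Higher rank weakens the conditions for uniqueness [5]. For random signals and suitable matrices, the failure probability of several joint methods decays exponentially in $L$ [6, 8].

Stochastic iterative hard thresholding (StoIHT) [14] is the version of IHT [2] that uses one random term of the objective per iteration. Qin, Li, Needell, Ma, Grotheer, Huang and Durgin [15] studied two extensions to (1.1). The concatenated algorithm CStoIHT treats each column separately. The joint algorithm MStoIHT keeps the $k$ rows of largest Euclidean norm. By comparing contraction coefficients, they argued that the joint algorithm is faster under certain conditions. Those coefficients are upper bounds, so they do not determine the order of the actual running times. For single rows of a sign matrix they also exceed one.

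In this paper, we compare the running times themselves. Let $A$ be a random sign matrix with $k$ large, $n\ge k^4$ and $m\ge Ck^4\log n$. This allows $m\ll n$. The matrix is drawn once, one row is sampled per iteration, and ties are broken at random. We prove the following.

1. If $X^*$ is Gaussian, $C\log k\le L\le ck$ and $\gamma\le(2-\varepsilon)/k$, then with high probability MStoIHT keeps an entirely wrong support for $(ck/L)^{L/2}$ iterations. For any fixed signal of stable rank at least $C\log k$, the delay is exponential in the stable rank (Theorem 4.4). Step sizes $\gamma\ge2/k$ never give convergence to a signal with $k$ nonzero rows (Proposition 4.5).
2. If $k^{-2}\le\gamma\le c/(k\log n)$, then CStoIHT reaches relative error $2^{-q}$ in $q\lceil n\gamma^{-3}\log n\rceil$ iterations per column, with probability at least $1-qL/n^2$ for a typical $A$ (Theorem 4.8).
3. For the same step sizes, changing the ranking rule gives a joint algorithm that converges in polynomial time and searches for the support only once (Theorem 4.9).

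Thus the diversity that helps other joint methods is what traps MStoIHT. Theorem 5.2 shows that the trap also occurs for small fresh Gaussian mini-batches, where there are no ties.

The heuristic reason is as follows. A wrong row leaves the support only when it comes within about one gradient step of zero. For $L=1$ it moves like a random walk on a line, and it soon does so. For large $L$ it moves in a high-dimensional space, where new gradient noise is almost orthogonal to it and makes it longer.

**Organization.** Section 2 gives notation, basic estimates and related work. Section 3 states the algorithms, and Section 4 analyzes them. Section 5 treats mini-batches. Section 6 derives the exponential separation for an underdetermined system, and Section 7 concludes. The routine lemmas are proved in the Appendix.

## 2. Preliminaries

### 2.1. Signals and Notation

We write $X_j$ for the $j$-th row of $X$, and $X_\Gamma$ for the rows indexed by $\Gamma$. For a sensing matrix, $A_\Gamma$ denotes the columns indexed by $\Gamma$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbf e_i$ is a standard basis vector. The stable rank is $\operatorname{sr}(X)=\|X\|_F^2/\|X\|^2$.

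The row support of $X^*\neq0$ is $S$, with $|S|\le k$. We call $X^*$ a *Gaussian signal* if $S$ is fixed, $|S|=k$, and $X^*_S$ has independent $N(0,1)$ entries, independent of $A$. A *random sign matrix* has independent uniform $\pm1$ entries.

Fix $\varepsilon\in(0,1)$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend at most on $\varepsilon$. Their values may change between occurrences. Throughout, $k\ge C$ and $n\ge k^4$.

We use the standard Hoeffding, Chernoff and Gaussian concentration inequalities [19]. In particular, a $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+s$, except with probability $e^{-s^2/2}$.

### 2.2. Balanced Sensing Matrices

The following property is a small-bias condition in the sense of [12].

**Definition 2.1.** A sign matrix with $m$ rows is *balanced* if $\big|\frac1m\sum_i\prod_{j\in J}A_{ij}\big|\le k^{-2}$ for every set $J$ of two or four columns.

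**Lemma 2.2.** *If $m\ge12k^4\log n$, a random sign matrix is balanced with probability at least $1-n^{-2}$. Let $a$ be a uniformly chosen row of a balanced matrix, with entries $a(j)$. For every $2k$-sparse $u$ and all $j\ne l$,*

$$|\mathbb E[a(j)\,a^Tu]-u_j|\le\sqrt2\,k^{-3/2}\|u\|,\qquad \mathbb E(a^Tu)^4\le7\|u\|^4,$$

$$|\mathbb E(a^Tu)^2-\|u\|^2|\le\tfrac2k\|u\|^2,\qquad |\mathbb E[a(j)a(l)(a^Tu)^2]-2u_ju_l|\le\tfrac2k\|u\|^2 .$$

**Lemma 2.3.** *Let $\theta=1/56$ and $p_0=10^{-4}$. If $\mathbb EW\ge0$, $\mathbb EW^2\ge s^2/3$ and $\mathbb EW^4\le7s^4$, then $\mathbb P(W\ge\theta s)\ge p_0$.*

**Lemma 2.4.** *Let $A$ be a random sign matrix and $Y=AX^*$. Fix $u,u'\in\mathbb R^m$ with $u\ne0$ and $\|u'\|\le\delta\|u\|$. The probability that $\|u^TY\|\le\|u'^TY\|$ is at most*

*(a) $4e^{-c\operatorname{sr}(X^*)}$, if $X^*$ is fixed and $\delta\le0.8$;*

*(b) $(8\delta)^L+4e^{-ck}$, if $X^*$ is a Gaussian signal and $\delta\le1/4$.*

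### 2.3. Related Work

With exact thresholding, the contraction coefficient in [14, 15] is $2\sqrt{1-\gamma(2-\gamma\alpha_{3k})\rho^-_{3k}}$. For single rows of a sign matrix, the smoothness constant satisfies $\alpha_{3k}\ge3k$ and the convexity constant satisfies $\rho_{3k}^-\le1$. The coefficient is then at least $2\sqrt{1-1/(3k)}>1$. Our results therefore concern a regime in which those bounds give no convergence.

Later guarantees for stochastic thresholding use sufficiently large or growing batches [4, 20], variance reduction [17], or thresholding only after a block of Kaczmarz steps [9]. Full-gradient joint thresholding converges under restricted isometry conditions for every $L$ [1]. The closest negative result we know is that of Negahban and Wainwright [13]. They show that block $\ell_1/\ell_\infty$ regularization can need a constant factor more samples than separate recovery when the supports overlap only partly. Here the supports coincide, and the loss is exponential in time.

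The dimension effect we exploit is the classical distinction between recurrent and transient random walks. The logarithmic Lyapunov function in Lemma 4.7 follows Lamperti [10]. Contraction on a fixed support is the randomized Kaczmarz estimate [18]. Reducing an MMV problem to one random combination of its columns is due to Mishali and Eldar [11].

## 3. Stochastic Greedy Algorithms

With uniform sampling and exact thresholding, the joint algorithm of [15] for (1.1) is as follows.

> **Algorithm 1 (MStoIHT).** Input: $k,\gamma$. Initialize $X^0=0$. For $t=0,1,2,\dots$:
>
> - Select $i_t\in\{1,\dots,m\}$ uniformly and independently.
> - Proxy: $B^t=X^t+\gamma a_{i_t}(Y_{i_t}-a_{i_t}^TX^t)$.
> - Identify: let $\Gamma^t$ index the $k$ largest values of $\|B^t_j\|$. Break ties by a fresh uniformly random ordering of the indices.
> - Estimate: obtain $X^{t+1}$ from $B^t$ by zeroing the rows outside $\Gamma^t$.

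For $L=1$ this is StoIHT, and CStoIHT runs StoIHT on each column. We also consider the following modification.

> **Algorithm 2 (Sketched MStoIHT).** Draw $g\sim N(0,I_L)$ once. Run Algorithm 1 with $|B^t_jg|$ in place of $\|B_j^t\|$.

## 4. Convergence Analysis

### 4.1. MStoIHT

Through Theorem 4.4 we work under the following assumption.

**Assumption 1.** $A$ is a random sign matrix, $m\ge Ck^4\log n$, and $0<\gamma\le(2-\varepsilon)/k$.

All rows of $B^0$ have the same norm. Hence $\Gamma:=\Gamma^0$ is a uniformly random $k$-set, independent of $A$, $X^*$ and the indices $i_t$. It meets $S$ with probability at most $k^2/n$. We condition on $\Gamma$ and assume $\Gamma\cap S=\emptyset$.

Let $\alpha_t\in\{\pm1\}^k$ be the restriction of $a_{i_t}$ to $\Gamma$, and put $M_t=I-\gamma\alpha_t\alpha_t^T$. Then $\|M_t\|\le1$ and

$$M_t^2=I-\gamma(2-\gamma k)\alpha_t\alpha_t^T .\tag{4.1}$$

Define $Q^t\in\mathbb R^{k\times m}$, with rows indexed by $\Gamma$, and $\rho^t\in\mathbb R^m$ by $Q^0=0$ and

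$$\rho^t=\mathbf e_{i_t}-(Q^t)^T\alpha_t,\qquad Q^{t+1}=Q^t+\gamma\alpha_t(\rho^t)^T=M_tQ^t+\gamma\alpha_t\mathbf e_{i_t}^T .$$

Suppose that $\Gamma^0=\dots=\Gamma^{t-1}$. Then $X^t_\Gamma=Q^tY$ and $B^t_\Gamma=Q^{t+1}Y$, while every other row of $B^t$ equals $\pm\gamma(\rho^t)^TY$. Therefore $\Gamma^t=\Gamma$ whenever

$$\|Q_j^{t+1}Y\|>\gamma\|(\rho^t)^TY\|\quad\text{for all }j\in\Gamma.\tag{4.2}$$

The coefficients $Q^t$ and $\rho^t$ depend only on $A_\Gamma$ and the indices. They are thus independent of $Y=A_SX_S^*$, however often the rows are reused. By Lemma 2.4, it remains to compare their norms.

In the next two lemmas, $A_\Gamma$ is a fixed balanced matrix and probabilities refer to the indices.

**Lemma 4.1.** *Let $\ell\ge4$ and $H\ge1$. Except with probability $H(k^{-\ell}+4ke^{-k})$, we have $\|Q^t\|\le3\sqrt{2\ell/(\varepsilon k)}$ for all $t\le H$.*

*Proof.* For $s<t$, write $Q^t=\Pi Q^s+FP$, where $\Pi=M_{t-1}\cdots M_s$. Here $F$ has columns $\gamma M_{t-1}\cdots M_{u+1}\alpha_u$ and $P$ has rows $\mathbf e_{i_u}^T$, for $s\le u<t$.

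The matrix $FF^T$ is obtained from zero by the updates $V\mapsto M_uVM_u+\gamma^2\alpha_u\alpha_u^T$. These updates preserve the semidefinite order, and by (4.1) they fix $\frac{\gamma}{2-\gamma k}I$. Hence $\|F\|^2\le\gamma/\varepsilon$. If no index occurs more than $\nu$ times among $i_s,\dots,i_{t-1}$, then $\|P\|^2\le\nu$, so

$$\|Q^t\|\le\|\Pi\|\,\|Q^s\|+\sqrt{\nu\gamma/\varepsilon}.\tag{4.3}$$

Cut time into blocks of length $h=\lceil2k/(\varepsilon\gamma)\rceil$, and put $\nu=2\ell/(\gamma k)\ge\ell$. For a full block, (4.1) and Lemma 2.2 give

$$\mathbb E\|\Pi\|_F^2\le k(1-\varepsilon\gamma/2)^h\le ke^{-k}.$$

Thus $\|\Pi\|\le1/2$ except with probability $4ke^{-k}$.

Since $eh/(m\nu)\le2k^2/(\varepsilon m)\le m^{-1/2}$, some index occurs more than $\nu$ times in the block with probability at most

$$m\big(eh/(m\nu)\big)^\nu\le m^{1-\ell/2}\le k^{-\ell}.$$

At most $H$ blocks are involved. If neither exception occurs in any of them, (4.3) bounds $\|Q^t\|$ by $2\sqrt{\nu\gamma/\varepsilon}$ at the ends of blocks and by $3\sqrt{\nu\gamma/\varepsilon}$ inside them. ∎

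To bound a row of $Q^t$ from below, we read the iteration backwards. Fix $j\in\Gamma$ and $h\le\min(t,k)$. Put $u_t=\mathbf e_j$, and for $s=t-1,\dots,t-h$ put $g_s=\alpha_s^Tu_{s+1}$ and $u_s=M_su_{s+1}$. Then

$$Q_j^t=u_{t-h}^TQ^{t-h}+\gamma\sum_{s=t-h}^{t-1}g_s\mathbf e_{i_s}^T .\tag{4.4}$$

**Lemma 4.2.** *Let $c_0=\varepsilon p_0\theta^2/16$. Except with probability $e^{-c_0h}$, every set $J$ of at most $c_0h$ of these $h$ steps satisfies $\sum_{s\notin J}g_s^2\ge c_0h$.*

*Proof.* The index $i_s$ is independent of the later indices, which determine $u_{s+1}$. Apply Lemma 2.3 to whichever of $\pm g_s$ has nonnegative conditional mean. This shows that $|g_s|\ge\theta\|u_{s+1}\|$ with conditional probability at least $p_0$. Except with probability $e^{-p_0h/8}$, at least $p_0h/2$ steps have this property. If all $\|u_s\|\ge1/2$, it follows that

$$\sum_{s\notin J}g_s^2\ge(p_0/2-c_0)h\theta^2/4\ge c_0h .$$

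Suppose instead that some $\|u_s\|<1/2$. The $j$-th coordinate starts at one and changes by $\gamma|g_s|$ in step $s$, so $\gamma\sum_s|g_s|>1/2$. By (4.1), $\sum_sg_s^2\le1/(\varepsilon\gamma)$. Hence

$$\gamma\sum_{s\in J}|g_s|\le\sqrt{c_0k\gamma/\varepsilon}\le1/4.$$

Thus $\sum_{s\notin J}|g_s|\ge1/(4\gamma)\ge k/8$. The Cauchy–Schwarz inequality gives $\sum_{s\notin J}g_s^2\ge h/64\geq c_0h$. ∎

**Lemma 4.3.** *Let $4\le\ell\le ck$ and $H\ge1$. Except with probability $C/k+H(k^{-\ell}+e^{-ck})$, for all $j\in\Gamma$ and $1\le t\le H$ we have $Q_j^{t+1}\neq0$ and*

$$\frac{\gamma\|\rho^t\|}{\|Q_j^{t+1}\|}\le\begin{cases}0.8,&t<k,\\ C\sqrt{\ell/k}\le1/4,&t\ge k.\end{cases}$$

*Proof.* By Lemma 2.2, $A_\Gamma$ is balanced except with probability $n^{-2}$. The first $k$ indices are distinct except with probability $k^2/m$. Put $t_0=\lceil3c_0^{-1}\log k\rceil$.

*The range $1\le t\le t_0$.* Given distinct indices, $\alpha_0,\dots,\alpha_{t_0}$ are independent sign vectors. Except with probability $1/k$, their pairwise inner products are at most $k^{3/4}$ in absolute value. We have

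$$\rho^t=\mathbf e_{i_t}-\gamma\sum_{s<t}(\alpha_s^T\alpha_t)\rho^s,$$

so induction gives $\|\rho^t-\mathbf e_{i_t}\|\le4t_0k^{-1/4}$. Since $Q_j^{t+1}=\gamma\sum_{s\le t}\pm(\rho^s)^T$,

$$\|Q_j^{t+1}\|\ge\gamma\big(\sqrt2-4t_0(t_0+1)k^{-1/4}\big).$$

The ratio is therefore at most $0.8$ for large $k$.

*The range $t_0<t<k$.* By (4.3) with $\nu=1$, we have $\|\rho^t\|\le1+\sqrt{2/\varepsilon}$. Apply (4.4) and Lemma 4.2 to $Q_j^{t+1}$, with $h=t+1$ and $J=\emptyset$. Except with probability $k^2\cdot k^{-3}$, this gives $\|Q_j^{t+1}\|^2\ge3\gamma^2\log k$ for all these $t$ and all $j$. The ratio is again at most $0.8$.

*The range $t\ge k$.* On the event of Lemma 4.1, $\|Q^s\|\le1$ and $\|\rho^s\|\le C\sqrt\ell$ for all $s\le H$. Fix $t$ and $j$, and condition on $\bar Q=Q^{t+1-k}$ with $\|\bar Q\|\le1$. It suffices to prove that

$$\|Q_j^{t+1}\|\ge\tfrac12\gamma\sqrt{c_0k}\tag{4.5}$$

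except with conditional probability $2e^{-ck}$.

Apply (4.4) to $Q_j^{t+1}$ with $h=k$, and write $u=u_{t+1-k}$. The indices in this window are independent of $\bar Q$. Since $u_s-\mathbf e_j=M_s(u_{s+1}-\mathbf e_j)\pm\gamma\alpha_s$, we have $\|u-\mathbf e_j\|\le\gamma k^{3/2}$. Also $|g_s|\le\sqrt k$. Hence $\|Q_j^{t+1}-\bar Q_j\|\le2\gamma k^{3/2}$, which proves (4.5) when $\|\bar Q_j\|\ge3\gamma k^{3/2}$.

Otherwise, call an index $i$ *heavy* if

$$|\bar Q_{ji}|+\gamma k^{3/2}\|\bar Q\mathbf e_i\|>\tfrac12\gamma\sqrt{c_0}.$$

Since $\|\bar Q\|_F^2\le k$, the squares of the left side sum to at most $20\gamma^2k^4$. So at most $80k^4/c_0$ indices are heavy.

Each step in the window draws a heavy index, or repeats an earlier index of the window, with conditional probability at most $(80k^4/c_0+k)/m\le c_0/8$. Except with probability $e^{-c_0k/8}$, at most $c_0k/2$ steps do so. Let $J$ consist of the steps whose index is heavy or occurs more than once in the window. Then $|J|\le c_0k$.

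For $s\notin J$, the $i_s$-th entry of $Q_j^{t+1}$ differs from $\gamma g_s$ by $|u^T\bar Q\mathbf e_{i_s}|\le\gamma\sqrt{c_0}/2$. Lemma 4.2 and the triangle inequality on these distinct entries give (4.5). ∎

**Theorem 4.4 (MStoIHT).** *Under Assumption 1, consider either of the following cases:*

*(a) $X^*$ is fixed, $\operatorname{sr}(X^*)\ge C\log k$, and $H=e^{c\operatorname{sr}(X^*)}$;*

*(b) $X^*$ is a Gaussian signal, $C\log k\le L\le ck$, and $H=(ck/L)^{L/2}$.*

*With probability at least $1-C/k$, Algorithm 1 satisfies*

$$\Gamma^t=\Gamma^0,\qquad\Gamma^t\cap S=\emptyset,\qquad\|X^t-X^*\|_F\ge\|X^*\|_F\qquad\text{for all }t\le H.$$

*Proof.* It suffices to verify (4.2) for $1\le t\le H$. Condition on $A_\Gamma$ and the indices, within the event of Lemma 4.3. We apply Lemma 2.4 with $u^T=Q_j^{t+1}$ and $u'=\gamma\rho^t$.

In case (a), take $\ell$ to be a small constant multiple of $\operatorname{sr}(X^*)\le k$. The total failure probability is at most

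$$C/k+H\big(k^{-\ell}+e^{-c_1k}+4ke^{-c_1\operatorname{sr}(X^*)}\big)$$

for some constant $c_1>0$. This is $O(1/k)$ when the constant in $H$ is small enough.

In case (b), take $\ell=L$. Except with probability $2e^{-c_1k}$, we have $\|X^*\|\le3\sqrt k$ and $\|X^*\|_F^2\ge kL/2$, so $\operatorname{sr}(X^*)\ge L/18$. Lemma 2.4(a) then covers all $t<k$, with failure probability $4k^2e^{-c_1L}=O(1/k)$. For $t\ge k$ we use Lemma 2.4(b). The remaining failure probability is at most

$$H\big(k^{-L}+5ke^{-c_1k}+k(C_1L/k)^{L/2}\big)$$

for some constant $C_1$. We have $H\le k^{L/2}$, $H\le e^{ck/(2e)}$ and $H(C_1L/k)^{L/2}=(cC_1)^{L/2}$. For small $c$, all three terms are $O(1/k)$. ∎

**Remark.** Case (a) allows $|S|<k$. Within the stated dimensions, giving the algorithm more rows than the signal needs does not remove the trap.

Large steps fail for a deterministic reason.

**Proposition 4.5.** *Let $A$ be any sign matrix, $|S|=k$ and $\gamma\ge2/k$. No run of Algorithm 1 converges to $X^*$.*

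*Proof.* Put $E^t=X^*-X^t$, $a=a_{i_t}$ and $r=a^TE^t$. If $X^t\to X^*$, the support is eventually $S$, and from then on

$$\|E^{t+1}\|_F^2=\|E^t\|_F^2-\gamma(2-\gamma k)\|r\|^2 .\tag{4.6}$$

The error is then nondecreasing, so it must be zero. Hence $E^t\ne0=E^{t+1}$ for some $t$.

At that step $r\ne0$, and $E_j^t=\gamma a(j)r$ for $j\in S$. Let $J$ index the nonzero rows of $X^t$ outside $S$. Then $r=\gamma kr-\sum_{l\in J}a(l)X_l^t$, which gives

$$\sum_{l\in J}a(l)B_l^t=(\gamma k-1+\gamma|J|)\,r .$$

If $J\neq\emptyset$, some row in $S$ entered the support with norm $\gamma\|r\|$ while all rows in $J$ were dropped. So in every case the left side has norm at most $\gamma|J|\,\|r\|$. This contradicts $\gamma k>1$. ∎

### 4.2. CStoIHT

The rest of Section 4 uses the following assumption.

**Assumption 2.** $A$ is a fixed balanced sign matrix and $k^{-2}\le\gamma\le c/(k\log n)$. We put $N=\lceil n\gamma^{-3}\log n\rceil$, so that $N\le n^3$.

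Consider one $k$-sparse column $x^*$ and any $k$-sparse starting point $x^0$. Write $d^t=x^*-x^t$. Within iteration $t$, write $a=a_{i_t}$, $r=a^Td^t$ and $p=x^t+\gamma ra$. Let $\mathbb E_t$ denote expectation given the past.

Call $j$ *active* if $x_j^t\ne0$. Every inactive coordinate has $|p_j|=\gamma|r|$, and there are at least $n-k$ of them. This has three consequences.

- Coordinates above the level $\gamma|r|$ are kept, and coordinates below it are dropped. In particular, $|x_j^{t+1}-p_j|\le\gamma|r|$.
- Given $a$, an inactive coordinate is selected with probability at most $k/(n-k)$.
- If fewer than $k$ coordinates are above this level, each inactive coordinate is selected with probability at least $1/n$.

Fix $D>0$ with $\|d^0\|\le D/2$, and put $\Delta=D/(100\sqrt k)$. Whenever $\|d^t\|\le D$, Lemma 2.2 and $|r|\le\sqrt{2k}\,D$ give

$$\gamma|r|\le\Delta/8,\qquad|\mathbb E_t[ra(j)]-d_j^t|\le\sqrt2\,k^{-3/2}D\le\Delta/8 .\tag{4.7}$$

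We first show that progress on a coordinate is essentially never lost.

**Lemma 4.6.** *With probability at least $1-n^{-3}$, the following hold for all $j$ and $0\le s\le t\le N$:*

$$|d_j^t|\le(1-\gamma)^{t-s}|d_j^s|+\tfrac58\Delta\quad\text{if }j\text{ is active at times }s+1,\dots,t,\tag{4.8}$$

$$|d_j^t|\le|d_j^s|+2\Delta,\qquad\|d^t\|\le\|d^s\|+D/30 .\tag{4.9}$$

*Proof.* Let $\tau$ be the first time that $\|d^t\|>D$. Put $\xi_j^t=(ra(j)-\mathbb E_t[ra(j)])\mathbf 1_{t<\tau}$.

Freedman's inequality [7] states that a martingale sum with increments bounded by $R$ and total conditional variance at most $V$ exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2V+2Ry/3))$. For the sum

$$\gamma\sum_{u=s}^{t-1}(1-\gamma)^{t-1-u}\xi_j^u$$

we can take $R=3\gamma\sqrt kD$ and $V=2\gamma D^2$. Its absolute value therefore exceeds $\Delta/2$ with probability at most $2e^{-c_1/(\gamma k)}\le n^{-11}$, where $c_1$ is an absolute constant. Exclude these events for all $j,s,t$.

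Let $t\le\min(\tau,N)$. If $j$ is active at time $u+1$, then $d_j^{u+1}=d_j^u-\gamma ra(j)$. Iterating this identity and using (4.7) proves (4.8).

If $j$ is inactive at some time in $(s,t]$, let $u$ and $u'$ be the first and last such times. Then $d_j^u=d_j^{u'}=x_j^*$ and $|d_j^u-d_j^{u-1}|\le\Delta/4$. Applying (4.8) on $[s,u-1]$ and $[u',t]$ proves the first part of (4.9). The second part follows because $d^t$ is $2k$-sparse.

In particular, $\|d^t\|<D$ for all $t\le\min(\tau,N)$, so $\tau>N$. ∎

Next we show that a missing coordinate has an inverse-polynomial chance of entering the support and staying there. Let $w=\lceil\gamma^{-1}\log(100\sqrt k)\rceil$. Changing the sign of a column of $A$ and of the corresponding coordinate preserves both the balance and the dynamics. We may therefore assume that a given coordinate is nonnegative.

**Lemma 4.7.** *Suppose $x_j^*>6\Delta$. From any $k$-sparse state, with probability at least $\gamma^2\sqrt k/n$, one of the following occurs within $C\gamma^{-1}\log k$ iterations:*

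*(P1) $\|d^t\|\notin[D/8,D]$;*

*(P2) $j$ is active at $w$ consecutive times;*

*(P3) $3\Delta\le x_j^t\le4\Delta$.*

*Proof.* We stop and declare success as soon as (P1) occurs. All conditional estimates below may therefore assume $D/8\le\|d^t\|\le D$.

Within $w$ iterations, either (P2) occurs or $j$ is inactive. Start from the latter state. If $k$ coordinates are active, choose an active $l\notin\operatorname{supp}x^*$. Otherwise choose an inactive $l\notin\operatorname{supp}x^*$. Assume $x_l^t\ge0$. Put $\lambda=\log(1/\gamma)\le2\log k$ and $K=500\sqrt\lambda$.

*Step 1: the wrong coordinate approaches zero.* Let $z=x_l^t/(\gamma D)\le1/\gamma$ and $\zeta=ra(l)/D$. With $\beta=\sqrt2k^{-3/2}$, Lemma 2.2 gives

$$\mathbb E_t\zeta\le-\gamma z+\beta,\qquad\mathbb E_t\zeta^2\ge1/100,\qquad\mathbb E_t\zeta^4\le7 .$$

Run until $z\le K$, and abort if $|\zeta|\ge z/2$ before then. In a step without an abort, $l$ is kept and $z$ becomes $z+\zeta$. Since $\log(1+y)\le y-y^2/3$ for $|y|\le1/2$, for $z>K$ we have

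$$\mathbb E_t\Big[\log\Big(1+\frac\zeta z\Big)\mathbf 1_{|\zeta|<z/2}\Big]\le-\gamma+\frac\beta z-\frac1{300z^2}+\frac{66}{z^4}\le-\frac\gamma2-\frac1{400z^2}.$$

The last inequality uses $\beta/z\le\gamma/2+\beta^2/(2\gamma z^2)$ and $\beta^2/(2\gamma)\le1/k$.

The partial sums of these logarithmic increments are at least $-\lambda$. Optional stopping gives

$$\mathbb E\sum\Big(\frac\gamma2+\frac1{400z^2}\Big)\le\lambda,$$

where the sum runs over the iterations of this step. Hence the duration exceeds $8\lambda/\gamma$ with probability at most $1/4$. An abort has probability at most

$$\mathbb E\sum112z^{-4}\le44800\lambda/K^2<1/4.$$

Finally, $j$ is selected during the first $8\lambda/\gamma$ iterations with probability at most $8\lambda k/(\gamma(n-k))\le1/4$. So with probability at least $1/4$, we reach $z\le K$ in that time with $j$ still inactive.

*Step 2: $j$ enters with the correct sign.* Let $W=r(a(j)-a(l))/2$. Since $d_j^t>6\Delta$ and $d_l^t\le0$, Lemma 2.2 gives $\mathbb E_tW\ge0$, $\mathbb E_tW^4\le7\|d^t\|^4$, and

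$$\mathbb E_tW^2\ge\big(\tfrac12-\tfrac2k\big)\|d^t\|^2-d_j^td_l^t\ge\tfrac13\|d^t\|^2 .$$

Put $\theta'=\theta/8$. By Lemma 2.3, with probability at least $p_0$,

$$ra(j)=-ra(l)\ge\theta'D.$$

There are two possibilities in such an iteration.

- If $z>2|\zeta|$, then $z$ decreases by at least $\theta'$ and stays positive. Also, $j$ stays inactive with probability at least $1/2$.
- If $z\le2|\zeta|$, then $|p_l|\le\gamma|r|$. By the choice of $l$, fewer than $k$ coordinates are above $\gamma|r|$. So $j$ enters with probability at least $1/n$, with a value in $[\theta'\gamma D,\Delta/8]$.

The second possibility arises within $K/\theta'+1$ consecutive iterations of this kind. This step therefore succeeds with probability at least $(p_0/2)^{K/\theta'+1}/n$.

*Step 3: $j$ survives.* Now let $z_t=x_j^t/(\gamma D)$ and $\zeta=ra(j)/D$. Stop when $z_t=0$ or one of (P1)–(P3) occurs. This takes at most $w$ iterations. Before then, $\mathbb E_t\zeta\ge0$ by (4.7).

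If $\zeta>-z_t/2$, then $j$ is kept and $z_{t+1}=z_t+\zeta$. Otherwise $z_{t+1}\in\{0,z_t/2\}$ and $z_t^2+2z_t\zeta\le0$. In both cases

$$z_{t+1}\ge0,\qquad z_{t+1}^2\ge z_t^2+2z_t\zeta .$$

The stopped process $z_t^2$ is thus a submartingale. It starts at or above $\theta'^2$ and is bounded by $(4\Delta/(\gamma D))^2\le1/(\gamma^2k)$. Hence it ends at a nonzero value with probability at least $\theta'^2\gamma^2k$.

The product of the three probabilities is at least $e^{-C\sqrt{\log k}}\gamma^2k/n$, which exceeds $\gamma^2\sqrt k/n$ for large $k$. ∎

**Theorem 4.8 (CStoIHT).** *Under Assumption 2, let $X^*$ have at most $k$ nonzero rows, and let $q\ge1$ be an integer. After $qN$ iterations per column, CStoIHT satisfies*

$$\|X^{qN}-X^*\|_F\le2^{-q}\|X^*\|_F$$

*with probability at least $1-qL/n^2$.*

*Proof.* It suffices to show for one column that $\|d^0\|\le D/2$ implies $\|d^N\|\le D/4$ with probability at least $1-n^{-2}$.

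For each $j$ with $|x_j^*|>6\Delta$, apply Lemma 4.7 on consecutive time intervals. The probability that none of (P1)–(P3) occurs by time $N/2$ is at most

$$\exp\Big(-\frac{cN\gamma^3\sqrt k}{n\log k}\Big)\le n^{-4}.$$

Exclude these at most $k$ events and the exceptional event of Lemma 4.6.

If (P1) occurs by time $N$, the error at that time is below $D/8$, and (4.9) gives $\|d^N\|\le D/4$.

Otherwise, every coordinate satisfies $|d_j^s|\le6\Delta$ at some time $s\le N$, for one of the following reasons.

- If $j$ is active at $w$ consecutive times, this follows from (4.8).
- If $|x_j^*|\le6\Delta$, then $j$ is either active at times $1,\dots,w$ or has $d_j^s=x_j^*$ at one of them.
- If $x_j^*>6\Delta$ and (P3) occurs by time $N/2$, then (4.9) gives $|d_j^t|\le x_j^*-\Delta$ at all later times up to $N$. So $j$ stays active for at least $w$ more iterations.

By (4.9), $|d_j^N|\le8\Delta$ for all $j$. Hence $\|d^N\|\le8\sqrt{2k}\,\Delta<D/4$. ∎

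### 4.3. Sketched MStoIHT

**Theorem 4.9 (Sketched MStoIHT).** *Under Assumption 2, let $|S|=k$, and put*

$$\omega=\frac{\|X^*\|_F}{\min_{j\in S}\|X_j^*\|},\qquad q=\lceil\log_2(2k^3\omega)\rceil,\qquad t_1=qN.$$

*With probability at least $1-2/k-q/n^2$, Algorithm 2 reaches at time $t_1$ a state from which, for all $t\ge t_1$,*

$$\Gamma^t=S,\qquad\mathbb E_{t_1}\|X^t-X^*\|_F^2\le(1-\gamma)^{t-t_1}(t_1+1)^2\|X^*\|_F^2 .$$

*Proof.* The sequence $x^t=X^tg$ is exactly StoIHT for $x^*=X^*g$. Except with probability $2/k$,

$$\min_{j\in S}|x_j^*|\ge k^{-2}\min_{j\in S}\|X_j^*\|\qquad\text{and}\qquad\|x^*\|\le\sqrt k\,\|X^*\|_F.$$

Theorem 4.8 then gives $\|d^{t_1}\|\le\frac12\min_{j\in S}|x_j^*|$, except with probability $q/n^2$.

In such a state the support is $S$. Since $\gamma|r|\le\gamma\sqrt k\|d^t\|$, every $j\in S$ has $|p_j|>\gamma|r|$. So $S$ is kept, and $\|d^t\|$ does not increase, by (4.6). Induction gives $\Gamma^t=S$ for all $t\ge t_1$. By (4.6) and Lemma 2.2, the mean squared error of $X^t$ then contracts by a factor $1-\gamma$ per iteration.

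It remains to bound the error at time $t_1$. Let $a'$ be the restriction of $a_{i_t}$ to the union of $\Gamma^t$ and the support of $X^t$. This set has at most $2k$ elements, so

$$\|X^{t+1}\|_F\le\|(I-\gamma a'a'^T)X^t\|_F+\gamma\|a'\|\,\|Y_{i_t}\|\le\|X^t\|_F+\|X^*\|_F .$$

Hence $\|X^{t_1}-X^*\|_F\le(t_1+1)\|X^*\|_F$. ∎

**Remark.** The support search uses only the single column $X^tg$. As in [11], the updates of the full matrix can be postponed until the support is found. The cost of the search iterations is then independent of $L$, whereas CStoIHT repeats the search for every column.

## 5. Batched Iterations

We now consider the batched algorithm BMStoIHT of [15] with fresh Gaussian measurements. At iteration $t$ it receives an independent standard Gaussian matrix $G_t\in\mathbb R^{b\times n}$ together with $G_tX^*$. It then thresholds

$$B^t=X^t+\gamma_tG_t^TG_t(X^*-X^t).$$

Here $\gamma_t$ is the step size per row, so the step on the averaged gradient is $b\gamma_t$.

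**Lemma 5.1.** *Let $G\in\mathbb R^{b\times n}$ be standard Gaussian and $\ell\le b$. Fix a matrix $E$, an index $j$ and a row vector $x$ such that $\|E\|\le K\|E\|_F/\sqrt\ell$ and $\sqrt b\|E_j\|\le\|E\|_F/100$. Put $\sigma=\sqrt b\|E\|_F$. Except with probability $C_Ke^{-c_K\ell}$,*

$$\Big|\,\|x+(G^TGE)_j\|-\sqrt{\|x\|^2+\sigma^2}\,\Big|\le\sigma/20 .$$

*Proof.* Let $g$ be column $j$ of $G$, and let $E'$ be $E$ with row $j$ zeroed. Then

$$(G^TGE)_j=\|g\|^2E_j+\|g\|\,\xi^TE'$$

for a standard Gaussian vector $\xi$. By Gaussian concentration, the following hold with the stated probability:

- $|\|g\|-\sqrt b|\le\sqrt b/100$;
- $\sqrt b\|\xi^TE'\|\le1.01\sigma$;
- $\|x+\sqrt b\,\xi^TE'\|$ is within $\sigma/100$ of $(\|x\|^2+b\|E'\|_F^2)^{1/2}$.

Dropping $\|g\|^2E_j$, replacing $\|g\|$ by $\sqrt b$, and replacing $\|E'\|_F$ by $\|E\|_F$ each cost at most $0.011\sigma$. ∎

**Theorem 5.2 (BMStoIHT).** *Let $X^*$ be fixed, with $\max_j\|X_j^*\|^2\le2\|X^*\|_F^2/k$. Suppose that $b\le c\sqrt k$ and $\ell:=\min\{b,\operatorname{sr}(X^*)\}\ge C\log n$. Let $(\gamma_t)$ be any deterministic nonincreasing sequence in $(0,(2-\varepsilon)/k]$. With probability at least $1-C/\sqrt k$, we have $\Gamma^t=\Gamma^0$ and $\Gamma^t\cap S=\emptyset$ for all $t\le e^{c\ell}$.*

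*Proof.* Normalize $\|X^*\|_F=1$.

*The first support.* Let $g_l$ denote the columns of $G_0$. By Lemma 5.1, except with probability $1/n$, all rows of $G_0^TG_0X^*$ have norm in $[0.95\sqrt b,1.05\sqrt b]$ and all $\|g_l\|^2\le2b$. In particular, $\|X^1\|_F\le3\sqrt{b/k}$.

Fix $j\in S$. Put $R=G_0X^*-g_jX_j^*$ and $N_l=\|g_l^TR\|$. On the event above, $N_l$ differs from $\|(G_0^TG_0X^*)_l\|$ by at most $3b/\sqrt k$, and $N_j\ge\sqrt b/2$. With $\eta=12\sqrt{b/k}$, the event $j\in\Gamma^0$ therefore implies

$$N_l\le(1+\eta)N_j\quad\text{for all but at most }k-1\text{ indices }l\notin S.\tag{5.1}$$

The vectors $g_j$ and $g_l$, $l\notin S$, are independent of $R$ and of each other. With $\eta$ replaced by zero, (5.1) has probability $k/(n-k+1)$ by exchangeability.

The density of $(1+\eta)g_j$ relative to that of $g_j$ has second moment

$$\big(1-((1+\eta)^2-1)^2\big)^{-b/2}\le2,$$

because $b^2/k$ is small. By the Cauchy–Schwarz inequality, (5.1) has probability at most $\sqrt{2k/(n-k)}$. Summing over $j\in S$ shows that $\Gamma:=\Gamma^0$ misses $S$, except with probability $C/\sqrt k$.

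*The process with its support held fixed.* Condition on such a first iteration. Let $X^t$ now denote the process that always keeps $\Gamma$, and put $E^t=X^*-X^t$. Then $\|E^t\|_F\ge1$.

Put $U_t=(G_t)_\Gamma$ and $M_t=I-\gamma_tU_t^TU_t$. Except with probability $e^{-b/2}$ per step, $\gamma_t\|U_t\|^2\le2-\varepsilon/2$. Given matrices $U_s$ with this property, $X^t_\Gamma$ has the law of

$$M_{t-1}\cdots M_1X^1_\Gamma+V_t^{1/2}ZX_S^*.$$

Here $Z$ is a $k\times k$ standard Gaussian matrix, $V_1=0$, and $V_{s+1}=M_sV_sM_s+\gamma_s^2U_s^TU_s$. Since $M_s^2\preceq I-\frac\varepsilon2\gamma_sU_s^TU_s$, induction gives $V_t\preceq\frac4{\varepsilon k}I$. Hence, except with probability $Cke^{-c\ell}$ for each $t$,

$$\max_j\|E_j^t\|\le C\sqrt{b/k},\qquad\|E^t\|\le3\sqrt{b/k}+C\|X^*\|\le C/\sqrt\ell .$$

So Lemma 5.1 applies to every row. Let $\sigma_t=\gamma_t\sqrt b\|E^t\|_F$. Except with probability $1/n$, for all $j$ and all $t\le e^{c\ell}$,

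$$\Big|\,\|B_j^t\|-\sqrt{\|X_j^t\|^2+\sigma_t^2}\,\Big|\le\sigma_t/20,\qquad\|B_j^t-X_j^t\|\le1.05\sigma_t .\tag{5.2}$$

*Agreement with the algorithm.* The second bound in (5.2) gives

$$\|E^{t+1}\|_F\le\big(1+1.05\gamma_t\sqrt{kb}\big)\|E^t\|_F,$$

so $\sigma_{t+1}\le1.01\sigma_t$. The first bound then gives $\|X_j^{t+1}\|\ge0.95\sigma_t\ge0.9\sigma_{t+1}$ for $j\in\Gamma$.

Thus, for $t\ge1$, the rows of $B^t$ in $\Gamma$ have norm at least $(\sqrt{1.81}-0.05)\sigma_t>1.29\sigma_t$. All other rows have norm at most $1.05\sigma_t$. By induction, the algorithm coincides with the process whose support is held fixed. ∎

## 6. Distributed Compressive Sensing Application

We now combine the bounds on a single underdetermined system, in which $L$ signals are measured by a common matrix.

**Corollary 6.1.** *Let $k$ be large, $n=k^5$, and $m=\lceil Ck^4\log n\rceil<n$. Let $A$ be a random sign matrix, and let $X^*$ be a Gaussian signal with $C\log k\le L\le ck$. Run MStoIHT and CStoIHT with the same step size $\gamma=c/(k\log n)$, and fix an integer $1\le q\le k$. With probability at least $1-C/k$:*

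- *CStoIHT has relative error at most $2^{-q}$ after $O(qk^8\log^4k)$ iterations per column;*
- *MStoIHT has relative error at least one throughout its first $(ck/L)^{L/2}$ iterations.*

*The second statement also holds, with the same probability bound, for each other step size in $(0,(2-\varepsilon)/k]$.*

*Proof.* Combine Lemma 2.2 with Theorems 4.4(b) and 4.8. ∎

**Remark.** The gap is already superpolynomial for $L=\lceil C\log k\rceil$. For $L=\lfloor ck/e^2\rfloor$, the input size and the running time of CStoIHT are polynomial in $L$, while MStoIHT needs at least $e^L$ iterations. The instance is very well conditioned: since $A$ is balanced, $A/\sqrt m$ has restricted isometry constant at most $3/k$ at order $3k$.

## 7. Conclusions

For single rows of a random sign matrix in the stated dimensions, joint hard thresholding can be exponentially slower than column-by-column recovery. Gradient noise lets a scalar coefficient reach zero and leave the support, but it keeps a high-dimensional row away from zero. Ranking the rows by one fixed projection restores the scalar behavior.

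The results are asymptotic, and the constants and polynomial exponents are not optimized. We have not treated step sizes between $(2-\varepsilon)/k$ and $2/k$, or matrices with only $O(k\log n)$ rows. We prove no matching upper bound for MStoIHT. Theorem 5.2 is a lower bound only, and it requires fresh batches. The matching pursuit algorithms of [15] solve a least squares problem in each iteration and are not covered by these lower bounds.

## Appendix

### A. Proof of Lemma 2.2

There are at most $n^4/2$ sets $J$. By Hoeffding's inequality, each violates Definition 2.1 with probability at most $2e^{-m/(2k^4)}\le2n^{-6}$.

For the moment bounds, expand each expression into monomials in the entries of $a$ and use $a(j)^2=1$. Every nonconstant monomial then has degree two or four, so its mean is at most $k^{-2}$ in absolute value. An expression of degree $p$ in $u$ therefore differs from its value for independent signs by at most

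$$k^{-2}\|u\|_1^p\le k^{-2}(2k)^{p/2}\|u\|^p.$$

For independent signs, the four expectations in the order stated are $u_j$, at most $3\|u\|^4$, $\|u\|^2$, and $2u_ju_l$. ∎

### B. Proof of Lemma 2.3

The case $s=0$ is trivial, so take $s=1$. Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}\ge1/14$. Since $\mathbb EW\ge0$, we have $\mathbb EW_+\ge1/28$. On the other hand,

$$\mathbb EW_+\le\theta+\big(\sqrt7\,\mathbb P(W\ge\theta)\big)^{1/2}.$$

Hence $\mathbb P(W\ge\theta)\ge1/(56^2\sqrt7)\ge p_0$. ∎

### C. Proof of Lemma 2.4

We use [16, Theorem 2.1]. If $\xi$ has independent centered entries with unit variance and sub-Gaussian norm bounded by an absolute constant, then for every fixed matrix $F$,

$$\mathbb P\big(|\|F\xi\|-\|F\|_F|>s\big)\le2e^{-cs^2/\|F\|^2}.$$

This applies to $\xi=A_S^Tu/\|u\|$. Thus $\|u^TY\|$ is within five percent of $\|u\|\,\|X^*\|_F$, except with probability $2e^{-c\operatorname{sr}(X^*)}$. The same holds for $u'$. Part (a) follows because $0.8\cdot1.05<0.95$.

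For (b), put $v=A_S^Tu$ and $v'=A_S^Tu'$. Taking $F=I_k$ shows that $v\neq0$ and $\|v'\|\le2\delta\|v\|$, except with probability $4e^{-ck}$. Write $v'=\mu v+v''$ with $v''\perp v$, so that $|\mu|\le1/2$.

The event in question implies $\|v^TX_S^*\|\le2\|v''^TX_S^*\|$. Given $A$, these two Gaussian vectors are independent. The probability is therefore at most $\mathbb P(U\le16\delta^2U')$, where $U$ and $U'$ are independent $\chi_L^2$ variables. With $s=1/(64\delta^2)$, this is at most

$$\mathbb Ee^{s(16\delta^2U'-U)}=2^{L/2}(1+2s)^{-L/2}\le(8\delta)^L .\qquad∎$$
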